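\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\I}{\operatorname{Im}}
\newcommand{\di}[1]{\,\mathrm{d}#1}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Sharp convergence exponents of moment collocation\\ for uniformly ensemble controllable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment collocation computes an open-loop input for a family of linear systems by steering $N$ of its members exactly. We study the worst-case error for reachable targets, assuming that the family is uniformly ensemble controllable and depends continuously on a parameter in a compact interval. If the members are selected greedily, the error is at most $(C/N)^{\gamma N}$. For $n$ states and $m$ inputs we obtain $\gamma=n$ if $m=1$, $\gamma=1/m$ if $n=1$, and $\gamma=1/(m-1)$ otherwise. For all $n$ and $m$ there is a family for which no selection gives a larger exponent. For one input the bound holds for every selection, and we find the exact asymptotics of the error. For prescribed parameters and a Lipschitz reproducing kernel, the order of convergence in the mesh size is one, which is optimal for $m\ge2$.
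\end{abstract}

\section{Introduction}

Ensemble control asks for one input that steers a whole family of systems close to a family of target states. For linear systems depending on a real parameter, many criteria guarantee that such an input exists, cf.\ \cite{dirr,helmke,li}. Less is known about the effort needed to compute it. Available methods use the singular system of the reachability operator \cite{li,zlotnik}, polynomial approximation \cite{schoenlein-poly} or Legendre expansions \cite{ning}. Sch\"onlein \cite{schoenlein} proposed to sample $N$ parameters, called moments, and to use the input of minimal energy that steers the sampled systems exactly. Building on Nashed and Wahba \cite{nashed}, his main result \cite[Theorem~3.1]{schoenlein} states that these inputs converge to the exact input of minimal energy. The stated order is $\Delta^{3/4}$ in the mesh size $\Delta$, if the reproducing kernel is Lipschitz continuous and the target satisfies a source condition. For continuously differentiable systems and such targets, \cite[Theorem~3.2]{schoenlein} uses $O(\e^{-2})$ moments for the accuracy $\e$.

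The method is an instance of kernel interpolation. For general kernels of smoothness $\sigma$, the standard estimates have order $\Delta^{\sigma/2}$, cf.\ \cite[Chapter~11]{wendland}. For scalar analytic kernels in one variable, factorial upper and lower bounds at arbitrary nodes are given in \cite{karvonen}; see also \cite{yarotsky} for interpolation by exponentials. Greedy selection of nodes goes back to \cite{demarchi}, and matrix-valued versions are studied in \cite{wittwar}. Its convergence theory compares the error with Kolmogorov or related widths, cf.\ \cite{binev,neumayer,santin}. In control theory, greedy methods have been used to approximate parameter-dependent inputs \cite{lazar}.

In this paper we determine the rates of moment collocation for continuous, uniformly ensemble controllable families and reachable targets. Our main result, Theorem~\ref{thm:greedy}, replaces the algebraic rate by $(C/N)^{\gamma N}$ for greedily chosen moments and identifies the best exponent $\gamma$ valid for all families with $n$ states and $m$ inputs. It needs no regularity beyond continuity, and the bound on the steering error needs no source condition. Comparison with widths accounts for one scalar condition per moment and leads to the exponent $1/m$. We show that this exponent is optimal only for $n=1$. On the other hand, a count of all $nN$ conditions suggests $n/m$, which is in general too large.

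The paper is organized as follows. Section~\ref{sec:problem} describes the method and reduces the error estimates to a single quantity. Section~\ref{sec:collocation} treats prescribed moments. There we obtain the order $\Delta^\sigma$ for kernels of smoothness $\sigma$, and hence the order $\Delta$ under the hypotheses of \cite{schoenlein}. We show that this order is optimal for several inputs, and we derive the exact asymptotics for a single input. Section~\ref{sec:greedy} contains the main result and the resulting bounds on the number of moments.

\section{Problem statement and error measure}\label{sec:problem}

We consider the family
\begin{equation*}
\tfrac{\partial x}{\partial t}(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=0,
\end{equation*}
where $A(\theta)\in\mathbb R^{n\times n}$ and $B(\theta)\in\mathbb R^{n\times m}$ are continuous on a compact interval $\p$ of length $|\p|>0$. Fix $T>0$ and let $H=L^2([0,T],\mathbb R^m)$, with norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean and the spectral norm, $\|\cdot\|_\infty$ for the maximum norm on $\p$, and $\mathrm e_j$ for the standard basis vectors. We set $\rho=\max_{\theta\in\p}|A(\theta)|$. The reachability operator is
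\begin{equation*}
\R\colon H\to C(\p,\mathbb R^n),\qquad \R u(\theta)=\R_\theta u=\int_0^Te^{A(\theta)(T-s)}B(\theta)u(s)\di s .
\end{equation*}
\emph{Throughout the paper, $(A,B)$ is continuous and uniformly ensemble controllable}, that is, $\I\R$ is dense in $C(\p,\mathbb R^n)$, cf.\ \cite{dirr,schoenlein}. As in \cite{schoenlein}, targets $f$ are taken from $\I\R$ and all computations are exact. The solution of $\R u=f$ with minimal norm is denoted by $\R^\sharp f$. The reproducing kernel is $Q(\eta,\theta)=\R_\eta\R_\theta^*$, and for $g\in L^1(\p,\mathbb R^n)$ we put $\R^*g=\int_\p\R_\theta^*g(\theta)\di\theta$.

Let $\Theta=\{\theta_1,\dots,\theta_N\}\subset\p$ be a set of $N$ distinct moments and let
\[
\mathcal I_\Theta u=(\R_{\theta_k}u)_{k=1}^N\in\mathbb R^{nN}.
\]
This is the reachability operator of the parallel connection $(A_\Theta,B_\Theta)$, where $A_\Theta$ is block diagonal with blocks $A(\theta_k)$ and $B_\Theta$ stacks the $B(\theta_k)$. Since $\I\R$ is dense, $\mathcal I_\Theta$ is onto. By the Hautus test,
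\begin{equation}\label{eq:hautus}
\operatorname{rank}\begin{pmatrix}A_\Theta-\lambda&B_\Theta\end{pmatrix}=nN\qquad\text{for all }\lambda\in\mathbb C .
\end{equation}
The \emph{collocation input} $u_\Theta$ is the solution of $\mathcal I_\Theta u=(f(\theta_k))_{k=1}^N$ with minimal norm.

To measure its error, let $Z_\Theta=\ker\mathcal I_\Theta$, with $Z_\emptyset=H$, and define
\begin{equation*}
P_\Theta(\theta)=\max\{|\R_\theta w| : w\in Z_\Theta,\ \|w\|=1\},\qquad E(\Theta)=\max_{\theta\in\p}P_\Theta(\theta).
\end{equation*}
In kernel interpolation $P_\Theta$ is called the power function. It can be computed from Gramians, because $P_\Theta(\theta)^2$ is the largest eigenvalue of
\[
Q(\theta,\theta)-Q(\theta,\Theta)Q(\Theta,\Theta)^{-1}Q(\Theta,\theta),
\]
in block notation. Adding moments does not increase $E$, and $E(\emptyset)=\|\R\|\le\sqrt T e^{\rho T}\|B\|_\infty$. The following duality argument is standard, cf.\ \cite{schaback}.

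\begin{lemma}\label{lem:error}
Let $f\in\I\R$.
\begin{enumerate}
\item[(a)] One has $\|\R u_\Theta-f\|_\infty\le E(\Theta)\|\R^\sharp f\|$.
\item[(b)] If the source condition $\R^\sharp f=\R^*g$ holds with $g\in L^1(\p,\mathbb R^n)$, then
\[
\|u_\Theta-\R^\sharp f\|\le E(\Theta)\|g\|_{L^1}\qquad\text{and}\qquad\|\R u_\Theta-f\|_\infty\le E(\Theta)^2\|g\|_{L^1}.
\]
\item[(c)] If $E(\Theta_j)\to0$, then $u_{\Theta_j}\to\R^\sharp f$ in $H$.
\end{enumerate}
The constants in (a) and (b) are the smallest ones valid for all such $f$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $Z_\Theta$. Then $\R^\sharp f-u_\Theta=\Pi\R^\sharp f$, so
\[
\|\R u_\Theta-f\|_\infty\le E(\Theta)\|\Pi\R^\sharp f\|.
\]
This gives (a). The targets $f=\R w$ with $w\in Z_\Theta$ have $u_\Theta=0$ and show that (a) is sharp. From $\langle\Pi\R^*g,w\rangle=\int_\p g^\trans\R\Pi w\di\theta$ we get
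\[
\sup_{\|g\|_{L^1}\le1}\|\Pi\R^*g\|=E(\Theta)\qquad\text{and}\qquad\|\Pi\R^*g\|^2\le\|g\|_{L^1}\|\R\Pi\R^*g\|_\infty .
\]
Every $g$ occurs in (b), namely for $f=\R\R^*g$. This proves (b) and its sharpness. Finally, the elements $\R^*g$ are dense in $(\ker\R)^\perp$ and $\|\Pi\|\le1$, which gives (c).
\end{proof}

In \cite{schoenlein} the function $g$ is measured in $L^2$. By the same argument, the best constant in the first estimate of (b) is then
\[
\widetilde E(\Theta)=\sup\{\|\R w\|_{L^2(\p)} : w\in Z_\Theta,\ \|w\|=1\}\le|\p|^{1/2}E(\Theta).
\]
Our examples will bound $\widetilde E$ from below, so that they apply to both normalizations.

We close with two identities. Let $D=\mathrm d/\mathrm ds$. For an $H^1$-input $v$ with $v(0)=0$, integration by parts gives
\begin{equation}\label{eq:parts}
\R(Dv)=A\,\R v+B\,v(T).
\end{equation}
Let $H_0^M$ be the space of real functions in $H^M(0,T)$ whose derivatives of order less than $M$ vanish at $0$ and $T$. For $\phi\in H_0^M$ and a polynomial $p$ of degree at most $M$ it follows that
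\begin{equation}\label{eq:poly}
\R\big(p(D)\phi\,\mathrm e_j\big)=p(A)\,\R(\phi\,\mathrm e_j).
\end{equation}
Letting a smooth $\phi\ge0$ of integral one concentrate at $T$, we see that the closure of $\I\R$ contains all functions $p(A)B\mathrm e_j$. This holds for every continuous pair. Together with the Weierstrass theorem it will show that our examples are uniformly ensemble controllable.

\section{Moment collocation with prescribed moments}\label{sec:collocation}

In this section we bound $E(\Theta)$ for an arbitrary set of moments.

\subsection{Regular kernels}

Let $\Delta(\Theta)=\max_{\theta\in\p}\min_k|\theta-\theta_k|$. Let $\sigma=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. We say that $Q$ has \emph{smoothness $\sigma$} if each $Q(\eta,\cdot)$ is of class $C^r$ and its $r$th derivative is $\alpha$-H\"older continuous with a constant independent of $\eta$. This holds if $A$ and $B$ are of class $C^{r,\alpha}$. A Lipschitz continuous kernel has smoothness $1$.

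The gain over the order $\sigma/2$ for general kernels comes from the following lemma.

\begin{lemma}\label{lem:compact}
For every $d\in\mathbb N$ there is a $C_d>0$ such that $\|v\|\le C_d\|\R v\|_\infty$ for all $v=\sum_{j=1}^d\R_{\eta_j}^*y_j$ with $\eta_j\in\p$ and $y_j\in\mathbb R^n$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the compact set of real monic polynomials of degree $nd$ whose roots have modulus at most $\rho$. Let $S$ be the set of unit vectors $v\in H$ that solve $p(-D)v=0$ for some $p\in\mathcal P$. Solving the initial value problem and normalizing the solution maps the product of $\mathcal P$ and the unit sphere of initial data continuously onto $S$. Hence $S$ is compact, and so is $S\cap(\ker\R)^\perp$. On the latter set the continuous function $v\mapsto\|\R v\|_\infty$ has a positive minimum.

A function $v$ as in the lemma is orthogonal to $\ker\R$. By the Cayley--Hamilton theorem it solves $p(-D)v=0$ with $p(z)=\prod_j\det(z-A(\eta_j))$. Thus, if $v\neq0$, then $v/\|v\|\in S\cap(\ker\R)^\perp$.
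\end{proof}

\begin{theorem}\label{thm:regular}
Let $\sigma=r+\alpha$ be as above.
\begin{enumerate}
\item[(a)] If $Q$ has smoothness $\sigma$, there is a constant $C=C(A,B,T,\sigma)$ such that
\[
E(\Theta)\le C\,\Delta(\Theta)^\sigma\qquad\text{for all nonempty }\Theta .
\]
\item[(b)] Let $n\ge1$ and $m\ge2$, and let $(\delta_\nu)$ be a positive sequence tending to zero. There is a uniformly ensemble controllable pair of class $C^{r,\alpha}$ on $[0,1]$ such that
\[
\widetilde E\big(\{0,\tfrac1\nu,\tfrac2\nu,\dots,1\}\big)\ge\delta_\nu\,\nu^{-\sigma}\qquad\text{for infinitely many }\nu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a): Write $\Delta=\Delta(\Theta)$. Since $E(\Theta)\le\|\R\|$, we may assume $4(r+1)\Delta\le|\p|$. Given $\theta$, take a subinterval of $\p$ of length $4(r+1)\Delta$ containing $\theta$ and divide it into $r+1$ equal parts. Choose a moment within distance $\Delta$ of the midpoint of each part. These moments $\eta_0,\dots,\eta_r$ lie in the subinterval and have mutual distances at least $2\Delta$. Hence the values $l_j$ of their Lagrange polynomials at $\theta$ satisfy $|l_j|\le(2r+2)^r$. For a unit vector $y\in\mathbb R^n$ let $v=\R_\theta^*y-\sum_jl_j\R_{\eta_j}^*y$. Lagrange interpolation reproduces the Taylor polynomial of degree $r$ of $Q(\eta,\cdot)$ at $\theta$, so
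\[
|\R v(\eta)|\le\Big|Q(\eta,\theta)-\sum_{j=0}^rl_jQ(\eta,\eta_j)\Big|\le C'\Delta^\sigma
\]
with $C'$ independent of $\eta$, $\theta$ and $\Theta$. Lemma~\ref{lem:compact} gives $\|v\|\le C_{r+2}C'\Delta^\sigma$. The claim follows because $y^\trans\R_\theta w=\langle v,w\rangle$ for all $w\in Z_\Theta$.

(b): Let $I=[0,2n]$. The functions $t\mapsto\nu^{-\sigma}\sin(\pi\nu t)$ are bounded in $C^{r,\alpha}(I)$. For fixed $\nu$, approximate this function in $C^{r+1}(I)$ by a polynomial and subtract the Lagrange interpolant of that polynomial on $I\cap\nu^{-1}\mathbb Z$. If the approximation is close enough, we obtain polynomials $q_\nu$ that vanish on $I\cap\nu^{-1}\mathbb Z$, are bounded in $C^{r,\alpha}(I)$ uniformly in $\nu$, and satisfy
\[
\tfrac12\nu^{-\sigma}\le\|q_\nu\|_{L^2(0,1)}\le\nu^{-\sigma}.
\]
For integers $\nu_1<\nu_2<\cdots$, each dividing the next, put
\[
b=\sum_{i\ge1}4^{-i}q_{\nu_i}\in C^{r,\alpha}(I),\qquad p_j=\sum_{1\le i<j}4^{-i}q_{\nu_i}.
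\]
Then $b-p_j$ vanishes on $I\cap\nu_j^{-1}\mathbb Z$, and $\|b-p_j\|_{L^2(0,1)}\ge(\frac12-\frac13)4^{-j}\nu_j^{-\sigma}$.

Let $t_i(\theta)=\theta+2(i-1)$ and $A=\operatorname{diag}(t_1,\dots,t_n)$, and let the $i$th row of $B$ be $(1,b\circ t_i,0,\dots,0)$. The intervals $t_i([0,1])$ are disjoint. So the functions $p(A)B\mathrm e_1$ are dense, and the pair is uniformly ensemble controllable.

Fix $\phi\in C_c^\infty(0,T)$ with $\phi\ge0$ and integral one, and let $w_j=\phi\,\mathrm e_2-p_j(D)\phi\,\mathrm e_1$. By \eqref{eq:poly}, the $i$th component of $\R w_j(\theta)$ is
\[
(b-p_j)(t_i(\theta))\int_0^Te^{t_i(\theta)(T-s)}\phi(s)\di s,
\]
and the integral is at least one. For the grid $\Theta$ of width $1/\nu_j$ we obtain $w_j\in Z_\Theta$ and
\[
\widetilde E(\Theta)\ge\frac{4^{-j}}{6\|w_j\|}\,\nu_j^{-\sigma}.
\]
As $w_j$ depends only on $\nu_1,\dots,\nu_{j-1}$, we can choose $\nu_j$ recursively so that $\delta_{\nu_j}\le4^{-j}/(6\|w_j\|)$.
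\end{proof}

Under the hypotheses of \cite[Theorem~3.1(b)]{schoenlein}, the input error is therefore $O(\Delta)$ and the steering error is $O(\Delta^2)$.

The constant in (a) is not explicit. In fact, no order above $1/2$ is possible with a constant that depends only on $n$ and on bounds for $Q$ and its Lipschitz constant. To see this, take $A(\theta)=\theta$ and $B(\theta)=(1,\nu^{-1/2}\sin\pi\nu\theta)$ on $[0,1]$. The kernels
\[
Q(\eta,\theta)=\big(1+\nu^{-1}\sin\pi\nu\eta\,\sin\pi\nu\theta\big)\int_0^Te^{(\eta+\theta)s}\di s
\]
are bounded and Lipschitz continuous uniformly in $\nu$. However, the constant input $T^{-1/2}\mathrm e_2$ shows that $\widetilde E\ge\sqrt{T/(2\nu)}$ on the grid of width $1/\nu$. Thus the explicit constant in the arXiv version of \cite[Theorem~3.1(b)]{schoenlein} cannot hold; the last step of its proof retains only the diagonal cells of a double integral. The order claimed there is nevertheless valid for each fixed pair, by Theorem~\ref{thm:regular}(a).

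\subsection{Single-input systems}

We now show that for $m=1$ neither smoothness nor a small mesh size is needed. We need some preparations. Let $\omega(s)=s(T-s)$ and $\phi_M=\omega^M\in H_0^M$. Let $\mu_M$ be the probability measure on $[0,T]$ with density proportional to $\phi_M$. It has mean $T/2$ and variance $T^2/(8M+12)$. Further, let
\[
\kappa_M=\Big(\frac1{(2M)!}\int_0^T\omega^M\di s\Big)^{1/2}=\frac{T^{M+1/2}\,M!}{(2M)!\,\sqrt{2M+1}}.
\]
Stirling's formula gives $M\kappa_M^{1/M}\to eT/4$. Integration by parts gives $\|D^M\phi_M\|^2=(2M)!\int_0^T\phi_M\di s$, and hence
\begin{equation}\label{eq:bump}
\int_0^T\phi_M\di s=\kappa_M\|D^M\phi_M\|.
\end{equation}

\begin{lemma}\label{lem:legendre}
Let $\phi\in H_0^M$, $1\le j\le M$ and $g\in L^2(0,T)$. Then
\begin{align}
\Big|\int_0^Tg\,D^{M-j}\phi\di s\Big|^2&\le\frac{(M-j)!}{(M+j)!}\,\|D^M\phi\|^2\int_0^T\omega^j|g|^2\di s,\label{eq:leg1}\\
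\|D^{M-j}\phi\|^2&\le\frac{(M-j)!}{(M+j)!}\Big(\frac T2\Big)^{2j}\|D^M\phi\|^2 .\label{eq:leg2}
\end{align}
If $\chi$ is a real monic polynomial of degree $M$ whose roots have modulus at most $\rho$, then
\begin{equation}\label{eq:leg3}
\Big|\,\|\chi(D)\phi\|^2-\|D^M\phi\|^2\Big|\le\big(e^{\rho^2T^2/(4M)}-1\big)\|D^M\phi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The orthonormal Legendre polynomials $L_k$ on $[0,T]$ satisfy the classical relations
\[
\int_0^T\omega^jL_k^{(j)}L_l^{(j)}\di s=\frac{(k+j)!}{(k-j)!}\,\delta_{kl},\qquad k,l\ge j.
\]
By density we may assume that $g=G^{(j)}$ for a polynomial $G=\sum_kg_kL_k$. The integral on the left of \eqref{eq:leg1} equals $(-1)^j\int_0^TG\,D^M\phi\di s$, and $D^M\phi$ is orthogonal to $L_0,\dots,L_{M-1}$. So the left side is at most $\|D^M\phi\|^2\sum_{k\ge M}|g_k|^2$. Since $(k+j)!/(k-j)!$ increases with $k$, we get \eqref{eq:leg1}. The bound $\omega\le T^2/4$ then gives \eqref{eq:leg2}.

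Let $\lambda_1,\dots,\lambda_M$ be the roots of $\chi$. As $\chi$ is real, we have for $\xi\in\mathbb R$
\[
|\chi(i\xi)|^2=\chi(i\xi)\chi(-i\xi)=\prod_{l=1}^M(\xi^2+\lambda_l^2)=\xi^{2M}+\sum_{j=1}^Mc_j\xi^{2(M-j)},\qquad|c_j|\le\binom Mj\rho^{2j}.
\]
Extending $\phi$ by zero and using Plancherel's theorem, we obtain
\[
\|\chi(D)\phi\|^2=\|D^M\phi\|^2+\sum_{j=1}^Mc_j\|D^{M-j}\phi\|^2.
\]
Now \eqref{eq:leg3} follows from \eqref{eq:leg2} and $\binom Mj\frac{(M-j)!}{(M+j)!}\le\frac1{j!\,M^j}$.
\end{proof}

The error is governed by the characteristic polynomial of the parallel connection,
\[
\chi_\Theta(z)=\prod_{k=1}^N\det\big(z-A(\theta_k)\big).
\]

\begin{theorem}\label{thm:single}
Let $(A,B)$ be continuous and uniformly ensemble controllable, and let $\Theta$ be any set of $N\ge1$ moments.
\begin{enumerate}
\item[(a)] If $m=1$, then as $N\to\infty$, uniformly in $\Theta$ and $\theta\in\p$,
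\[
P_\Theta(\theta)=\big(1+O(1/N)\big)\,\kappa_{nN}\,\big|e^{TA(\theta)/2}\,\chi_\Theta(A(\theta))\,B(\theta)\big| .
\]
In particular, $E(\Theta)\le(C/N)^{nN}$, where $C$ depends only on $n$, $T$, $\rho$ and $\|B\|_\infty$.
\item[(b)] For every $m$ one has $E(\Theta)\ge(c/N)^{nN}$ with a constant $c=c(A,B,T)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M=nN$ and $\chi=\chi_\Theta$. By \eqref{eq:poly} and the Cayley--Hamilton theorem,
\begin{equation}\label{eq:inZ}
\chi(D)\phi\,\mathrm e_j\in Z_\Theta\qquad\text{for all }\phi\in H_0^M\text{ and }j=1,\dots,m.
\end{equation}

(a): We first show that $Z_\Theta=\chi(D)H_0^M$. The $M$ components of $s\mapsto e^{A_\Theta(T-s)}B_\Theta$ solve $\chi(-D)y=0$, and they are linearly independent because $\mathcal I_\Theta$ is onto. Hence every $w\in Z_\Theta$ is orthogonal to all solutions of this equation. Let $\phi$ solve $\chi(D)\phi=w$ with zero initial data at $s=0$. Let $G$ solve $\chi(D)G=0$ with $G^{(j)}(0)=\delta_{j,M-1}$ for $j<M$. Then
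\[
\phi^{(j)}(T)=\int_0^TG^{(j)}(T-s)\,w(s)\di s=0\qquad\text{for }j<M,
\]
so $\phi\in H_0^M$. The other inclusion is \eqref{eq:inZ}.

Now fix $\theta$ and put $x=e^{TA(\theta)/2}\chi(A(\theta))B(\theta)$ and $h(s)=e^{A(\theta)(T/2-s)}x$. For $w=\chi(D)\phi$, identity \eqref{eq:poly} gives $\R_\theta w=\int_0^T\phi\,h\di s$. Taylor expansion of $h$ at the mean $T/2$ of $\mu_M$ yields
\[
\int h\di{\mu_M}=x+O(|x|/M),\qquad\int|h|^2\di{\mu_M}=\big(1+O(1/M)\big)|x|^2,
\]
with constants depending only on $\rho$ and $T$. We apply \eqref{eq:leg1} with $j=M$ and $g=y^\trans h$, where $|y|=1$, and get
\[
|\R_\theta w|\le\big(1+O(1/M)\big)\kappa_M|x|\,\|D^M\phi\|.
\]
For $\phi=\phi_M$, identity \eqref{eq:bump} gives
\[
|\R_\theta w|=\kappa_M\|D^M\phi\|\,\Big|\int h\di{\mu_M}\Big|=\big(1+O(1/M)\big)\kappa_M|x|\,\|D^M\phi\|.
\]
By \eqref{eq:leg3}, $\|w\|=(1+O(1/M))\|D^M\phi\|$ uniformly in $\phi$. This proves the asymptotic formula. The bound on $E(\Theta)$ follows for large $N$ from $|x|\le e^{\rho T/2}(2\rho)^M\|B\|_\infty$, and for the remaining $N$ from $E(\Theta)\le\|\R\|$.

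(b): Let $K\subset\mathbb C$ be the compact set of all eigenvalues of the matrices $A(\theta)$. The characteristic polynomial of $A(\theta)$ is not constant in $\theta$, since otherwise every parallel connection would have a reachable space of dimension at most $nm$. On an interval the eigenvalues can be listed as continuous functions \cite[Chapter~II, Theorem~5.2]{kato}. So $K$ contains a connected set with more than one point. Its logarithmic capacity $c_K$ is therefore positive, and every monic polynomial of degree $M$ has modulus at least $c_K^M$ somewhere on $K$, cf.\ \cite[Theorems~5.3.2 and~5.5.4]{ransford}.

Choose $\theta$ and an eigenvalue $\lambda$ of $A(\theta)$ with $|\chi(\lambda)|\ge c_K^M$, and a unit vector $y\in\mathbb C^n$ with $y^*A(\theta)=\lambda y^*$. By the Hautus test and compactness, $|y^*B(\theta)\mathrm e_j|\ge c_B$ for some $j$, where $c_B>0$ does not depend on $(\theta,\lambda,y)$. For $w=\chi(D)\phi_M\mathrm e_j\in Z_\Theta$, identities \eqref{eq:poly} and \eqref{eq:bump} give
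\[
|y^*\R_\theta w|\ge c_B\,c_K^M\,\kappa_M\|D^M\phi_M\|\,\Big|\int e^{\lambda(T-s)}\di{\mu_M(s)}\Big| .
\]
There is an $N_0$, independent of $\Theta$, such that for $N\ge N_0$ the last factor is at least $\frac12e^{-\rho T/2}$ and, by \eqref{eq:leg3}, $\|w\|\le2\|D^M\phi_M\|$. This proves (b) for $N\ge N_0$. For smaller $N$ we enlarge $\Theta$ to $N_0$ moments and decrease $c$.
\end{proof}

\section{Greedy method}\label{sec:greedy}

By Theorem~\ref{thm:regular}(b), equidistant moments may give only algebraic convergence if $m\ge2$. We therefore adapt the moments to the ensemble, using the $P$-greedy rule of \cite{demarchi,wittwar}.

\begin{definition}
Let $0<\tau\le1$. A sequence $\theta_1,\theta_2,\dots$ in $\p$ is called $\tau$-greedy if the sets $\Theta_k=\{\theta_1,\dots,\theta_k\}$ satisfy
\[
P_{\Theta_k}(\theta_{k+1})\ge\tau\,E(\Theta_k)\qquad\text{for all }k\ge0 .
\]
\end{definition}

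The rule does not depend on the target. The moments are distinct, because $P_{\Theta_k}$ vanishes on $\Theta_k$ and $E(\Theta_k)>0$ by Theorem~\ref{thm:single}(b). The proof of that result also shows $\rho>0$.

\subsection{Visible subspaces}

We fix a $\tau$-greedy sequence and write $Z_k=Z_{\Theta_k}$ and $E_k=E(\Theta_k)$. For each $k$ we choose $w_k\in Z_k$ such that
\[
\|w_k\|=1\qquad\text{and}\qquad x_k:=\R w_k(\theta_{k+1})\ \text{ satisfies }\ |x_k|\ge\tau E_k .
\]
For the upper bound we complexify all spaces. A real operator between Hilbert spaces keeps its norm under complexification, so $\|\R w\|_\infty\le E_k\|w\|$ still holds on $Z_k$.

Let $\beta\ge3\rho$ be a parameter and put
\[
\|w\|_\beta=\Big(\int_0^Te^{-2\beta s}|w(s)|^2\di s\Big)^{1/2},\qquad q=\frac{2\rho}{\beta-\rho}\le1,\qquad a=\frac3\tau .
\]
Then $\|w\|_\beta\le\|w\|\le e^{\beta T}\|w\|_\beta$. We call a finite-dimensional space $X$ of inputs \emph{$\Lambda$-visible} if
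\[
\|w\|_\beta\le\Lambda\|\R w\|_\infty\qquad\text{for all }w\in X .
\]
We shall use two operations on such spaces. Adding a vector $w_k$ raises the dimension by one and multiplies $\Lambda$ by $a$. Integration lowers the dimension by at most $m$ and multiplies $\Lambda$ by $q$, which will be $1/N$.

For $\lambda\in\mathbb C$ with $|\lambda|\le\rho$, let $J_\lambda w(s)=\int_0^se^{\lambda(s-t)}w(t)\di t$. The operator $J_\lambda$ is injective, and Young's inequality gives $\|J_\lambda w\|_\beta\le\|w\|_\beta/(\beta-\rho)$. By \eqref{eq:parts}, the function $v=J_\lambda w$ satisfies
\begin{equation}\label{eq:J}
\R w=(A-\lambda)\R v+B\,v(T).
\end{equation}
If $v(T)=0$, it follows that $\|\R w\|_\infty\le2\rho\|\R v\|_\infty$. Hence
\begin{equation}\label{eq:Jvisible}
X\text{ is $\Lambda$-visible and }J_\lambda w(T)=0\text{ for all }w\in X\quad\Longrightarrow\quad J_\lambda X\text{ is $q\Lambda$-visible.}
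\end{equation}

\begin{lemma}\label{lem:integrate}
Let $\ell\ge0$ be an integer. If $X\subset Z_k$ is $\Lambda$-visible and $\dim X>m\ell$, then
\[
1/E_k\le e^{\beta T}q^\ell\Lambda.
\]
\end{lemma}

\begin{proof}
Choose $\lambda$ with $|\lambda|\le\rho$ that is not an eigenvalue of any of $A(\theta_1),\dots,A(\theta_k)$. The space $\{J_\lambda w : w\in X,\ J_\lambda w(T)=0\}$ has dimension at least $\dim X-m$. It lies in $Z_k$ by \eqref{eq:J} and is $q\Lambda$-visible by \eqref{eq:Jvisible}. After $\ell$ such steps the resulting space still contains some $v\ne0$, and
\[
\|v\|\le e^{\beta T}q^\ell\Lambda\|\R v\|_\infty\le e^{\beta T}q^\ell\Lambda E_k\|v\|.\qedhere
\]
\end{proof}

The next lemma is a form of the triangular argument for greedy algorithms in \cite{binev}.

\begin{lemma}\label{lem:add}
Let $X\subset Z_k$ be $\Lambda$-visible with $\Lambda\ge1/E_k$. Suppose that $\R w(\theta_{k+1})\perp x_k$ for all $w\in X$, which is the case if $X\subset Z_{k+1}$. Then $w_k\notin X$, and $X\oplus\mathbb Cw_k\subset Z_k$ is $a\Lambda$-visible.
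\end{lemma}

\begin{proof}
Since $x_k\ne0$, we have $w_k\notin X$. Let $y=w+cw_k$ with $w\in X$. Orthogonality at $\theta_{k+1}$ gives $|c|\tau E_k\le\|\R y\|_\infty$. Therefore
\[
\|\R w\|_\infty\le\|\R y\|_\infty+|c|E_k\le(1+1/\tau)\|\R y\|_\infty,
\]
and $\|y\|_\beta\le\Lambda\|\R w\|_\infty+|c|\le(1+2/\tau)\Lambda\|\R y\|_\infty$.
\end{proof}

These two lemmas allow one integration per $m$ moments. The central step of the proof is that for $n\ge2$ the same vector $w_k$ can be added twice, once before and once after an integration with a suitable $\lambda$. Then $m-1$ moments suffice for one integration.

\begin{lemma}\label{lem:twice}
Let $n\ge2$, and let $X\subset Z_{k+1}$ be $\Lambda$-visible with $q\Lambda\ge1/E_k$. Then $Z_k$ contains an $a^2q\Lambda$-visible subspace of dimension at least $\dim X+2-m$.
\end{lemma}

\begin{proof}
Since $q\le1$, Lemma~\ref{lem:add} shows that $Y=X\oplus\mathbb Cw_k$ is $a\Lambda$-visible. As $n\ge2$, the compression of $A(\theta_{k+1})$ to the orthogonal complement of $x_k$ in $\mathbb C^n$ has an eigenvector. That is, there are $z\ne0$ and $\lambda,c_0\in\mathbb C$ with
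\begin{equation}\label{eq:zero}
z\perp x_k,\qquad|\lambda|\le\rho,\qquad\big(A(\theta_{k+1})-\lambda\big)z=c_0x_k .
\end{equation}
Write $\Theta=\Theta_{k+1}$, and let $\hat x=(0,\dots,0,x_k)$ and $\hat z=(0,\dots,0,z)$ in $\mathbb C^{n(k+1)}$. By \eqref{eq:hautus}, the space
\[
S=\big\{(\xi,\zeta,c)\in\mathbb C^{n(k+1)}\times\mathbb C^m\times\mathbb C : (A_\Theta-\lambda)\xi+B_\Theta\zeta=c\,\hat x\big\}
\]
has dimension $m+1$. By \eqref{eq:zero} it contains the line $L$ spanned by $(\hat z,0,c_0)$.

For $y=w+cw_k$ with $w\in X$ we have $\mathcal I_\Theta y=c\,\hat x$. So, by \eqref{eq:J},
\[
\Phi(y)=\big(\mathcal I_\Theta J_\lambda y,\ J_\lambda y(T),\ c\big)
\]
defines a linear map $\Phi\colon Y\to S$. The line $L$ has codimension $m$ in $S$. Thus $V=J_\lambda\big(\Phi^{-1}(L)\big)$ has dimension at least $\dim X+1-m$. By the definition of $L$, every $v\in V$ satisfies
\[
v(T)=0,\qquad v\in Z_k,\qquad\R v(\theta_{k+1})\in\mathbb Cz .
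\]
The first property and \eqref{eq:Jvisible} show that $V$ is $aq\Lambda$-visible. Since $z\perp x_k$ and $aq\Lambda\ge1/E_k$, the other two properties allow us to apply Lemma~\ref{lem:add} to $V$. The space $V\oplus\mathbb Cw_k$ is as required.
\end{proof}

\subsection{Convergence rate}

We can now state the main result. Let
\[
\gamma=\gamma(n,m)=\begin{cases}n&\text{if }m=1,\\ 1/m&\text{if }n=1,\\ 1/(m-1)&\text{if }n\ge2\text{ and }m\ge2.\end{cases}
\]

\begin{theorem}\label{thm:greedy}
Let $n,m\ge1$ and $T>0$.
\begin{enumerate}
\item[(a)] Let $(A,B)$ be continuous and uniformly ensemble controllable. Every $\tau$-greedy sequence satisfies
\[
E(\Theta_N)\le(C/N)^{\gamma N}\qquad\text{for all }N\ge1,
\]
where $C$ depends only on $n$, $m$, $T$, $\tau$, $\rho$ and $\|B\|_\infty$. Consequently, for every $f\in\I\R$,
\[
u_{\Theta_N}\to\R^\sharp f\qquad\text{and}\qquad\|\R u_{\Theta_N}-f\|_\infty\le(C/N)^{\gamma N}\|\R^\sharp f\|.
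\]
If in addition $\R^\sharp f=\R^*g$ with $g\in L^1(\p,\mathbb R^n)$, then
\[
\|u_{\Theta_N}-\R^\sharp f\|\le(C/N)^{\gamma N}\|g\|_{L^1},\qquad\|\R u_{\Theta_N}-f\|_\infty\le(C/N)^{2\gamma N}\|g\|_{L^1}.
\]
\item[(b)] There are a uniformly ensemble controllable pair on $[0,1]$ with polynomial entries and a constant $c>0$ such that every set $\Theta$ of $N\ge1$ moments satisfies
\[
E(\Theta)\ge\widetilde E(\Theta)\ge(c/N)^{\gamma N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a): By Lemma~\ref{lem:error} it suffices to bound $E_N$. The case $m=1$ is covered by Theorem~\ref{thm:single}(a), so let $m\ge2$. Since $E_N\le E_0=\|\R\|$, we may assume that $N$ is large. We take $\beta=(2N+1)\rho$, so that $q=1/N$.

The space $\{0\}\subset Z_N$ is $(1/E_N)$-visible, and $1/E_N\ge1/E_k$ for $k\le N$. Applying Lemma~\ref{lem:add} for $k=N-1,N-2,\dots,d$, we find for every $0\le d\le N$ that
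\begin{equation}\label{eq:start}
Z_d\text{ contains an }(a^{N-d}/E_N)\text{-visible subspace of dimension }N-d .
\end{equation}

If $n=1$, we use \eqref{eq:start} with $d=0$ and Lemma~\ref{lem:integrate} with $\ell=\lfloor(N-1)/m\rfloor\ge N/m-1$. This gives the required bound
\[
E_N\le E_0\,a^Ne^{\beta T}N^{1-N/m}.
\]

Now let $n\ge2$ and put
\[
\ell=1+\Big\lceil\frac{\beta T}{\log N}\Big\rceil,\qquad d=\Big\lfloor\frac{N-1-m\ell}{m-1}\Big\rfloor .
\]
Then $e^{\beta T}q^\ell\le q$. Since $\ell=O(N/\log N)$, we have $0\le d\le N$ once $N$ exceeds a bound depending only on $m$ and $\rho T$. We claim that for $k=d,d-1,\dots,0$ there is a $\Lambda_k$-visible space $X_k\subset Z_k$ with
\[
\dim X_k>(m-2)k+m\ell,\qquad\Lambda_k=(a^2q)^{d-k}\,\frac{a^{N-d}}{E_N}.
\]
For $k=d$ this is \eqref{eq:start}, because $N>(m-1)d+m\ell$. Suppose that $X_{k+1}$ has been constructed. Its dimension exceeds $m\ell$, so Lemma~\ref{lem:integrate} gives
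\[
\frac1{E_k}\le\frac1{E_{k+1}}\le e^{\beta T}q^\ell\Lambda_{k+1}\le q\Lambda_{k+1}.
\]
Hence Lemma~\ref{lem:twice} applies and yields $X_k$. This proves the claim.

Lemma~\ref{lem:integrate}, applied to $X_0$, gives $1/E_0\le\Lambda_0$, that is, $E_N\le E_0\,a^{N+d}N^{-d}$. Moreover, $d\ge\frac N{m-1}-2\ell-2$ and $N^\ell\le N^2e^{\beta T}$. We conclude that
\[
E_N\le E_0\,a^{2N}\,N^6\,e^{2(2N+1)\rho T}\,N^{-N/(m-1)},
\]
which proves (a).

(b): The monic polynomial of degree $M$ with the least $L^2(0,1)$-norm is a multiple of the Legendre polynomial. Its norm is $\binom{2M}M^{-1}(2M+1)^{-1/2}\ge8^{-M}$.

For $m=1$ take $A(\theta)=\operatorname{diag}(\theta,\theta+2,\dots,\theta+2(n-1))$ and $B=(1,\dots,1)^\trans$. The functions $p(A)B$ are dense, so the pair is uniformly ensemble controllable. Let $M=nN$ and $w=\chi_\Theta(D)\phi_M\in Z_\Theta$. The first component of $\R w(\theta)$ has modulus at least $|\chi_\Theta(\theta)|\int_0^T\phi_M\di s$. By \eqref{eq:bump} and \eqref{eq:leg3},
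\[
\widetilde E(\Theta)\ge e^{-\rho^2T^2/8}\,8^{-M}\kappa_M\ge(c/N)^{nN}.
\]

For $m\ge2$ let $r=1/\gamma$, so that $r=m$ if $n=1$ and $r=m-1$ otherwise. Take
\[
A(\theta)=\operatorname{diag}\big(\theta^r,\theta+2,\dots,\theta+2(n-1)\big).
\]
Let $B_{1j}(\theta)=\theta^{j-1}$ for $1\le j\le r$ and $B_{im}=1$ for $2\le i\le n$, and let all other entries of $B$ vanish. The functions $p(A)B\mathrm e_1$ are dense among those with only a first component. If $n\ge2$, the functions $p(A)B\mathrm e_m$ are dense among those with vanishing first component. So the pair is uniformly ensemble controllable.

Given $\Theta$, write
\[
\psi(\theta):=\prod_{k=1}^N(\theta-\theta_k)=\sum_{j=1}^r\theta^{j-1}p_j(\theta^r).
\]
The polynomials $p_j$ have degree at most $M=\lceil N/r\rceil$, and the moduli of all their coefficients sum to at most $2^N$. Let $w=\sum_{j=1}^rp_j(D)\phi_M\,\mathrm e_j$. By \eqref{eq:poly},
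\[
\R w(\theta)=\psi(\theta)\Big(\int_0^Te^{\theta^r(T-s)}\phi_M(s)\di s\Big)\mathrm e_1 ,
\]
so $w\in Z_\Theta$. By \eqref{eq:bump}, $\|\R w\|_{L^2}\ge8^{-N}\kappa_M\|D^M\phi_M\|$. Since $(M+j)!/(M-j)!\ge(j!)^2$, estimate \eqref{eq:leg2} gives $\|D^i\phi_M\|\le e^{T/2}\|D^M\phi_M\|$ for $0\le i\le M$. Hence $\|w\|\le2^Ne^{T/2}\|D^M\phi_M\|$, and
\[
\widetilde E(\Theta)\ge e^{-T/2}\,16^{-N}\kappa_{\lceil N/r\rceil}\ge(c/N)^{N/r}.\qedhere
\]
\end{proof}

Let us compare this with the general theory. Taylor expansion in $s$ shows that the $N$th Kolmogorov width of $\{\R_\theta^*y:\theta\in\p,\ |y|\le1\}$ in $H$ is at most $(C/N)^{N/m}$. For $n=1$ the upper bound is therefore essentially a consequence of \cite{binev}, where the greedy error is bounded by the width times an exponential factor. For $n\ge2$ we have $\gamma>1/m$, and the gain rests on the controllability of the parallel connections. The width bound also shows that $nN$ freely chosen linear functionals of the input achieve the exponent $n/m$. By (b), the states of $N$ members of the ensemble cannot do so in general if $n,m\ge2$ and $(n,m)\ne(2,2)$.

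Finally, we restate the result in terms of the number of moments. It replaces the bound $O(\e^{-2})$ of \cite[Theorem~3.2]{schoenlein} and needs neither differentiability nor a source condition.

\begin{theorem}\label{thm:number}
Let $(A,B)$ be continuous and uniformly ensemble controllable, let $\delta>0$, and put $L(\e)=\log(1/\e)/\log\log(1/\e)$. For all sufficiently small $\e>0$, the estimate
\begin{equation}\label{eq:goal}
\|\R u_\Theta-f\|_\infty\le\e\,\|\R^\sharp f\|\qquad\text{for all }f\in\I\R
\end{equation}
holds if $\Theta$ consists of the first $N\ge(1/\gamma+\delta)L(\e)$ terms of a $\tau$-greedy sequence, where $\tau$ is fixed. If $m=1$, it holds for every set of that size. Conversely, for all sufficiently small $\e$, estimate \eqref{eq:goal} requires at least $(1/n-\delta)L(\e)$ moments. For the pairs of Theorem~\ref{thm:greedy}(b) it requires at least $(1/\gamma-\delta)L(\e)$ moments.
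\end{theorem}

\begin{proof}
By Lemma~\ref{lem:error}, \eqref{eq:goal} is equivalent to $E(\Theta)\le\e$. For fixed $b,C>0$ and $0<\e<1$, the inequality $(C/t)^{bt}\le\e$ holds for $t>0$ precisely if $t\ge t(\e)$, where $t(\e)>C$ solves $bt\log(t/C)=\log(1/\e)$. As $\e\to0$, one has $t(\e)=(1/b+o(1))L(\e)$. The assertions now follow from Theorems~\ref{thm:single} and~\ref{thm:greedy}.
\end{proof}

\end{document}
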